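# The space complexity of inner product filters with few false positives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pagh and Sivertsen showed that a deterministic filter separating $\langle x,y\rangle\ge\alpha$ from $\langle x,y\rangle\le\beta$, for unit vectors in $\mathbb R^d$, takes $\log_2\frac{\sqrt{1-\beta}}{\alpha-\beta}\pm O(1)$ bits per coordinate. We determine how far this drops when $n$ vectors are encoded together, the query is known exactly, and each query may return $f$ false positives. There are no false negatives and no randomness, and the guarantee covers every data set and every query.

Fix $0\le\beta<\alpha<1$ and let $n,d\to\infty$ with $\log n=o(d)$. If $f\to\infty$ arbitrarily slowly and $f=o(n)$, the optimal number of bits per coordinate is $\log_2\frac{1-\beta}{\alpha-\beta}+o(1)$. For each fixed $f$ we determine it up to an absolute additive constant.

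We also answer the nearest neighbor form of their question about relative error with no failure probability. For fixed $c>1$, the smallest sketch that identifies a $c$-approximate nearest neighbor of every query has $(1+o(1))(n-1)d\log_2\frac{c^2+1}{c^2-1}$ bits. Here the bound $\Phi$ on the spread of the data tends to infinity and $\log n+\log\log\Phi=o(d)$. All bounds concern space only; our encoders are not efficient.

## 1 Introduction

A similarity join compares a query vector $y$ with many stored vectors $x_1,\dots,x_n$. To avoid fetching all of them, one first runs a *filter* on a compressed copy of the data and then checks the survivors exactly. Pagh and Sivertsen [1] studied deterministic filters, whose guarantees hold however the queries are chosen. For unit vectors and thresholds $\alpha>\beta\ge0$, their filter keeps every $x_i$ with $\langle x_i,y\rangle\ge\alpha$ and discards every $x_i$ with $\langle x_i,y\rangle\le\beta$. They proved that the cost is

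$$\log\frac{\sqrt{1-\beta}}{\alpha-\beta}\pm O(1)\tag{1}$$

bits per coordinate, even if $y$ is known exactly. (Throughout, $\log$ has base 2.)

**False positives.** The two requirements on a filter serve different purposes. A lost match makes the join incorrect, while a false positive costs one exact inner product. It is therefore natural to keep the worst-case guarantee but allow a few false positives per query. We ask how much of (1) is spent on removing the last few.

**Relative error.** The conclusion of [1] asks about relative error in Euclidean distances, as in the randomized sketches of Indyk and Wagner [2], when no failure probability is allowed. Estimating $\|y-x_i\|$ with relative error for all $y$ determines $x_i$ exactly, so it permits no compression. The other task in [2], naming an approximate nearest neighbor, does permit compression. We find its optimal rate, and use the resulting sketch in one of our filters.

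### 1.1 Our results

We write $\delta=\frac{\alpha-\beta}{1-\beta}$ for the *relative gap*.

**Definition 1.** A solution to the $(\alpha,\beta,f)$-Filter problem with space $\ell$ consists of mappings $\mathcal E:(\mathbb S^{d-1})^n\to\{0,1\}^\ell$ and $\mathcal D$. For all unit vectors $x_1,\dots,x_n,y$, the set $\mathcal D(\mathcal E(x_1,\dots,x_n),y)\subseteq[n]$ must contain every $i$ with $\langle x_i,y\rangle\ge\alpha$, and at most $f$ indices $i$ with $\langle x_i,y\rangle\le\beta$.

**Theorem 2.** For $0\le\beta<\alpha<1$ and $\eta>0$ there is $C=C(\alpha,\beta,\eta)$ such that:

(a) If $C\le f\le n$, then $(\alpha,\beta,f)$-Filter can be solved with
$$\ell\le(n-f)\,d\log(1/\delta)+\eta nd+Cn\log n .$$

(b) If $d\ge C$ and $0\le f\le n$, then every solution has
$$\ell\ge(n-f)\,d\log(1/\delta)-\eta nd .$$

So when $\log n=o(d)$, a constant number of false positives brings the rate within any fixed distance of $\log(1/\delta)$, and $o(n)$ false positives cannot bring it lower. Unlike (1), the answer has no undetermined constant. For $\alpha=0.99$ and $\beta=0.9$ it is about $0.152$ bits per coordinate, while $f=0$ requires more than $1.7$ by (8) below. If $\beta\to1$ with $\delta$ fixed, the rate stays constant and (1) diverges.

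The next theorem describes the passage from (1) to Theorem 2.

**Theorem 3.** Fix $0\le\beta<\alpha<1$ and an integer $f\ge0$, and let $n,d\to\infty$ with $\log n=o(d)$. The optimal space for $(\alpha,\beta,f)$-Filter eventually satisfies
$$\frac{\ell}{nd}=\max\left\{\log\frac{1-\beta}{\alpha-\beta},\ \frac1{f+1}\log\frac{\sqrt{1-\beta}}{\alpha-\beta}\right\}\pm O(1),$$
where the $O(1)$ term is bounded by an absolute constant.

At $f=0$ this is (1), so joint encoding alone does not help. A single false positive already halves the leading term when $\beta\to1$ with $\delta$ fixed.

**Definition 4.** In the $(c,\Phi)$-Nearest problem we encode points $x_1,\dots,x_n\in\mathbb R^d$ with pairwise distances in $[1,\Phi]$. From the encoding and any $y\in\mathbb R^d$, the decoder must find an $i$ with $\|y-x_i\|\le c\min_j\|y-x_j\|$. In the harder $(c,\Phi)$-Ranking problem it must order $[n]$ so that $\|y-x_i\|\le c\|y-x_j\|$ whenever $i$ precedes $j$.

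**Theorem 5.** Let $c>1$, $\eta>0$ and $R(c)=\log\frac{c^2+1}{c^2-1}$. There is $C=C(c,\eta)$ such that for all $n,d\ge2$ and $\Phi\ge4$:

(a) $(c,\Phi)$-Ranking can be solved with
$$\ell\le(R(c)+\eta)(n-1)d+Cn(\log n+\log\log\Phi).$$

(b) If $\Phi\ge Cn^{1/d}$, then every solution to $(c,\Phi)$-Nearest has
$$\ell\ge(R(c)-\eta)(n-1)(d-1).$$

The rate $R(c)$ is $\log(1/\varepsilon)+O(\varepsilon)$ for $c=1+\varepsilon$, and about $2/(c^2\ln2)$ for large $c$. A term of order $n\log n$ is unavoidable, since the $n!$ relabelings of a point set need different encodings.

The lower bound adds up $n-1$ two-point instances. The upper bound shows that, to leading order, an arbitrary configuration costs no more, although its $\binom n2$ comparisons must all be handled consistently.

## 2 Further related work

**Filters without false negatives.** The closest predecessor of Theorem 2 is the identification rate of Ingber, Courtade and Weissman [4]. For one Gaussian vector and an independent Gaussian query, they show that a vanishing false positive probability costs $\log(1/\alpha)$ bits per coordinate, in our normalization. This is the value in Theorem 2 at $\beta=0$, and our proof of part (b) adapts their isoperimetric converse. Part (a) attains the corresponding rate for every $\beta$ on arbitrary data, with a constant bound on the false positives of every query.

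Goswami et al. [5] study distance-sensitive filters without false negatives in Hamming space. Biton et al. [6] prove an isoperimetric lower bound for set filters on the sphere under uniformly random queries. In both works false positives are controlled in probability.

**Distance sketches.** Alon and Klartag [7] and Indyk and Wagner [3] study the space needed for inner products and distances *within* a data set. The sketch of [2] handles outside queries, but it is randomized and its size depends on the number of queries and the failure probability. Cherapanamjeri and Nelson [8] prove an $\Omega(nd)$ bound for adaptively estimating the distances themselves. We know of no earlier determination of the leading constant for nearest neighbor sketches that are correct on all queries.

**Techniques.** Lemma 6 is a random coding argument of the kind used in rate-distortion theory. The dictionary in Section 3.2 comes from an energy increment, as in weak regularity [9]. Section 3.3 uses the extremal principle behind John's ellipsoid [10], the farthest-point ordering [11], and a split between landmarks and small neighborhoods as in distance oracles [12]. Recovering omitted high-order bits from the query goes back to coding with side information [13] and is also used in [2].

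## 3 Upper bounds

We repeatedly use that a $k$-dimensional unit ball or its boundary sphere has a $\tau$-net of size at most $(3/\tau)^k$. Nets and codebooks are fixed functions of the parameters and of information already stored, so only indices into them are charged. Constants in $O(\cdot)$ are absolute unless shown in a subscript.

### 3.1 A codebook

We need a quantizer whose error is nearly orthogonal to directions chosen by the encoder.

**Lemma 6.** For $\kappa,\tau\in(0,1)$ there is $C_0$ such that the following holds, with $s=\sqrt{1-\kappa^2}$. Let $m\ge1$, $T\ge2$, $d\ge C_0\log T$, and let $a_1,\dots,a_T\in\mathbb R^m$ have norm at most 1. There is a set $\mathcal U$ of $m\times d$ matrices with
$$\log|\mathcal U|\le md\,(\log(1/s)+\tau)$$
and the following property. For every $m\times d$ matrix $X$ with $\|X\|_F^2\le m$ and all $b_1,\dots,b_T\in\mathbb R^d$ of norm at most 1, there is $U\in\mathcal U$ such that $W=U-\kappa X$ satisfies
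$$\|W^\top a_j\|\le s+\tau,\qquad |a_j^\top Wb_k|\le\tau\qquad\text{for all }j,k.\tag{2}$$

*Proof.* First fix $X$ and the $b_k$. Let $G$ have independent $N(0,1/d)$ entries. Let $Q$ be the law of $G$, and $P$ the law of $U=\kappa X+sG$. Gaussian tail bounds and a union bound show that, with $P$-probability at least $3/4$, (2) holds with $\tau/2$ in place of $\tau$. Also
$$\ln\frac{dP}{dQ}(U)=md\ln\frac1s+\frac d2\Big(\kappa^2\|X\|_F^2-\kappa^2\|G\|_F^2+2\kappa s\langle X,G\rangle\Big).$$
The second term has mean at most $0$ and variance at most $md$. By Chebyshev's inequality it is at most $2\sqrt{md}$ with probability at least $3/4$. Hence a sample from $Q$ satisfies (2), with $\tau/2$, with probability at least
$$p=\tfrac12\,s^{md}e^{-2\sqrt{md}}.$$

Now let $X$ and each $b_k$ range over $(\tau/10)$-nets of their balls. The number $J$ of tuples satisfies $\ln J=O((m+T)d\ln(30m/\tau))$. With positive probability, $\lceil(1+\ln J)/p\rceil$ independent samples from $Q$ serve all these tuples. Passing from net points to arbitrary $X$ and $b_k$ changes the left sides of (2) by less than $\tau/2$. For large $C_0$ the number of samples obeys the stated bound. ∎

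### 3.2 Filters with few false positives

The idea is that a direction correlated with many data vectors is cheap to store, because they share its cost. Once such directions are removed, each query correlates with only a few residuals.

*Proof of Theorem 2(a).* Fix $s<\delta$ close to $\delta$ and put $\kappa=\sqrt{1-s^2}$. Then take $\tau$ sufficiently small. We may assume that $d$ is at least a large constant times $\log n$. Otherwise we pad with zeros, and the whole cost is $O_{s,\tau}(n\log n)$.

**The dictionary.** Let $k=\lceil\tau^{-3}\rceil$ and fix a $\tau$-net of the sphere. Each index $i$ has a list of net vectors, initially empty. Let $p_i$ be the orthogonal projection of $x_i$ onto the span of its list, and let $e_i=x_i-p_i$. While some net vector $z$ has $|\langle e_i,z\rangle|>\tau$ for $k$ indices $i$, add $z$ to the dictionary and to those $k$ lists, and update the projections.

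Each addition to a list lowers $\|e_i\|^2$ by at least $\tau^2$. So each list has at most $\tau^{-2}$ entries, and the dictionary has at most $n/(k\tau^2)\le\tau n$. At the end,
$$\#\{i:|\langle e_i,y\rangle|>2\tau\}<k\qquad\text{for every unit vector }y.\tag{3}$$

We store the dictionary and the lists. For each $i$ we also store a point $\tilde p_i$ in the span of its list with $\|\tilde p_i-p_i\|\le\tau$, and the value $\nu_i$ of $\|e_i\|$ rounded down to a multiple of $\tau$. This takes $\tau nd\log(3/\tau)+O_\tau(n\log n)$ bits.

**The residuals.** Choose orthogonal unit vectors $\pi_i,\bar e_i$ with $p_i=\|p_i\|\pi_i$ and $e_i=\|e_i\|\bar e_i$. Use Lemma 6 with $m=1$, all $a_j=1$, $T=n+1$ and accuracy $\tau^2/4$. For $i=1,\dots,n$ in turn, store a codeword
$$u_i=\kappa\bar e_i+w_i,$$
taking as the vectors $b_k$ the vectors $\pi_i$, $\bar e_i$, and $w_j/2$ for $j<i$. Each codeword takes at most $d(\log(1/s)+\tau)+1$ bits.

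We have $\|w_i\|\le2$ and $|\langle w_i,w_j\rangle|\le\tau^2/2$ for $i\ne j$. If $t$ of the $w_i$ have $\langle w_i,y\rangle>\tau$, the squared norm of their sum gives $t^2\tau^2\le4t+t^2\tau^2/2$. Thus
$$\#\{i:\langle w_i,y\rangle>\tau\}\le8/\tau^2\qquad\text{for every unit vector }y.\tag{4}$$

**The decoder.** Discard $i$ exactly when
$$\langle\tilde p_i,y\rangle\le\beta+3\tau\quad\text{and}\quad\nu_i\langle u_i,y\rangle\le3\tau .$$
If $\langle x_i,y\rangle\le\beta$ and $i$ is counted in neither (3) nor (4), both conditions hold. So there are at most $f_0=k+\lceil8/\tau^2\rceil$ false positives.

To rule out false negatives, suppose that $i$ is discarded. Write
$$x_i=p_i+\kappa\|e_i\|u_i+h,\qquad h=s^2e_i-\kappa\|e_i\|w_i .$$
By (2) and $s^4+\kappa^2s^2=s^2$, we have $\|h\|\le s\|e_i\|+O(\tau)$ and $|\langle h,\pi_i\rangle|=O(\tau)$. Put $a=\|p_i\|$ and $b=\langle\pi_i,y\rangle$, so that $\|e_i\|=\sqrt{1-a^2}$. Splitting $y$ along $\pi_i$ and its orthogonal complement gives
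$$\langle h,y\rangle\le s\sqrt{(1-a^2)(1-b^2)}+O(\tau)\le s(1-ab)+O(\tau).$$
The two discarding conditions give $ab=\langle p_i,y\rangle\le\beta+4\tau$ and $\|e_i\|\langle u_i,y\rangle\le6\tau$. Therefore
$$\langle x_i,y\rangle\le s+(1-s)ab+O(\tau)\le\beta+s(1-\beta)+O(\tau)<\alpha,$$
because $s<\delta$ and $\tau$ is small.

Finally, given $f\ge f_0$, encode only $n-f+f_0$ of the vectors and always report the other $f-f_0$. Since $n\ge f\ge C$, the extra $f_0$ vectors cost at most $\eta nd/2$ bits when $C$ is large. The choices of $s$ and $\tau$ give the claimed bound. ∎

### 3.3 Ranking by distance

*Proof of Theorem 5(a).* Let
$$\kappa_c=\frac{2c}{c^2+1},\qquad\lambda_c=\frac{c^2+1}{2(c^2-1)},\qquad\text{so that}\quad\sqrt{1-\kappa_c^2}=2^{-R(c)} .$$
Expanding squares gives the Apollonius identity: for $o,v,y\in\mathbb R^d$,
$$\|y-(o-\tfrac v2)\|\ge c\,\|y-(o+\tfrac v2)\|\iff\|y-o-\lambda_cv\|\le\lambda_c\kappa_c\|v\|.\tag{5}$$
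So two points can be compared using a hyperplane through their midpoint whose normal has correlation above $\kappa_c$ with their difference. We will store such normals for all pairs at the price of $n-1$ vectors.

Fix $\kappa\in(\kappa_c,1)$ so that $s=\sqrt{1-\kappa^2}$ has $\log(1/s)\le R(c)+\eta/2$. Take $\tau$ sufficiently small in terms of $c$, $\kappa$ and $\eta$. As before, we may assume that $d$ is at least a large constant times $\log n$.

**Step 1: distances.** Indyk and Wagner [3] show that $n$ Euclidean points with distances in $[1,\Phi]$ have a sketch of $O_\tau(n\log n+n\log\log\Phi)$ bits that determines all pairwise distances within a factor $1\pm\tau/10$. Store this sketch. By fixing one representative configuration for each sketch value and rescaling it, the decoder obtains a metric $\Delta$ on $[n]$ with
$$\|x_i-x_j\|\le\Delta_{ij}\le(1+\tau)\|x_i-x_j\|.$$

**Step 2: normals.** Put $m=n-1$ and let $X$ have rows $x_i-x_n$ for $i\le m$. Let $\epsilon_1,\dots,\epsilon_m$ be the standard basis of $\mathbb R^m$, and let $\epsilon_n=0$. Consider the positive semidefinite matrices $K$ with
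$$(\epsilon_i-\epsilon_j)^\top K(\epsilon_i-\epsilon_j)\le\Delta_{ij}^2\qquad\text{for all }i,j .$$
They form a compact convex set that depends only on $\Delta$. It contains $XX^\top$ and a positive multiple of the identity.

Let $K$ maximize the determinant on this set. The derivative of $\ln\det$ at $K$ in the direction $XX^\top-K$ is nonpositive, so
$$\|K^{-1/2}X\|_F^2=\operatorname{tr}(K^{-1}XX^\top)\le m .$$

Apply Lemma 6 to $K^{-1/2}X$. As the vectors $a_j$ use all $K^{1/2}(\epsilon_i-\epsilon_j)/\Delta_{ij}$ with $i\neq j$, which the decoder knows. As the vectors $b_k$ use all normalized differences of data points. Storing $U$ takes at most $md(\log(1/s)+\tau)+1$ bits.

The decoder computes $u_i=U^\top K^{1/2}\epsilon_i$. Put $w_{ij}=u_i-u_j-\kappa(x_i-x_j)$. By (2), $\|w_{ij}\|\le(s+\tau)\Delta_{ij}$, and for all $i,j,k,l$,
$$|\langle w_{ij},x_k-x_l\rangle|\le2\tau\|x_i-x_j\|\,\|x_k-x_l\|,\qquad\|u_i-u_j\|\le(1+O(\tau))\|x_i-x_j\|.\tag{6}$$
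The second inequality follows from the first and $\kappa^2+s^2=1$.

**Step 3: offsets.** For a query $y$ write $r_i=\|y-x_i\|$.

*Claim.* With $O(\tau\log^3(1/\tau))\,nd+O_\tau(n)$ further bits, the decoder can estimate
$$A_{ai}=\langle u_i-u_a,\,y-x_a\rangle$$
within $O(\tau)(r_a^2+\Delta_{ai}^2)$, for all $a$, $i$ and $y$.

Order the points by farthest-point traversal in $\Delta$. Let $\rho_i$ be the distance from $i$ to the set of earlier points, with $\rho_i=\infty$ for the first. For each power of two $h$, let $N_h=\{i:\rho_i\ge\tau h\}$. Every point is within $\tau h$ of $N_h$. Join two points of $N_h$ by an edge if their distance is at most $4h$, and let $V_h$ be the set of non-isolated vertices. Then
$$\sum_h|V_h|=O(n\log(1/\tau)).\tag{7}$$
Indeed, each point has $\tau h\le\rho_i\le8h$ for $O(\log(1/\tau))$ values of $h$. The vertices of $V_h$ with $\rho_i>8h$ are more than $8h$ apart, so they have distinct neighbors, all of the former kind.

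Given $a\ne i$, choose $h$ with $h\le\Delta_{ai}<2h$, and let $a',i'$ be their nearest points in $N_h$. These are adjacent, and (6) gives $|A_{ai}-A_{a'i'}|=O(\tau)(hr_a+h^2)$. Also $r_{a'}\le r_a+h$. So it suffices to treat each ordered edge $(a,i)$ at scale $h$ with error $O(\tau)(r_a^2+h^2)$. For such an edge, $|A_{ai}|\le5hr_a$. Let $k=\lceil1/\tau\rceil$.

*Suppose $a$ has degree less than $k$.* For each neighbor $i$, store $\lfloor\langle u_i-u_a,x_a\rangle/(\tau h^2)\rfloor$ modulo $M=\lceil12/\tau^2\rceil$. The decoder then knows $A_{ai}$ modulo $M\tau h^2$, up to an error $\tau h^2$. It returns the representative of least absolute value.

If $r_a\le h/\tau$, there is no wraparound and the error is at most $\tau h^2$. Otherwise both $A_{ai}$ and the estimate are $O(hr_a)=O(\tau r_a^2)$ in absolute value.

*Suppose $a$ has degree at least $k$.* There is a set of at most $|V_h|(1+\ln k)/k$ *landmarks* such that every vertex of this kind is a landmark or is adjacent to one. To see this, sample vertices with probability $(\ln k)/k$ and add the high-degree vertices with no sampled neighbor. Fix such a set as a function of $\Delta$.

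Fix a maximal $\tau h$-separated subset of $\mathbb R^d$. By a volume bound, it can be colored greedily with $(9/\tau^2)^d$ colors so that points within distance $4h/\tau$ have different colors. For each landmark $p$, store the color of a point of this set within $\tau h$ of $x_p$. The decoder lets $\tilde x_p$ be the unique point of that color within $2h/\tau$ of $y$, or $y$ itself if there is none.

For a landmark $p$ equal or adjacent to $a$, the estimate of $A_{ai}$ is
$$\langle u_i-u_a,\,y-\tilde x_p\rangle+\tfrac\kappa2\big(\Delta_{ai}^2+\Delta_{ap}^2-\Delta_{ip}^2\big).$$
By (6) and polarization, the second term is $\langle u_i-u_a,x_p-x_a\rangle+O(\tau h^2)$. If $r_p\le h/\tau$, then $\|\tilde x_p-x_p\|\le\tau h$ and the total error is $O(\tau h^2)$. Otherwise $r_a\ge h/(2\tau)$, and both $A_{ai}$ and the estimate are $O(hr_a)=O(\tau r_a^2)$.

Each residue takes $O(\log(1/\tau))$ bits and each color takes $O(d\log(1/\tau))$ bits. Summing with (7) proves the claim. For small $\tau$, the three steps together fit in the space stated in the theorem.

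**Step 4: decoding.** We show how to find a $c$-approximate nearest neighbor within any nonempty $I\subseteq[n]$. Removing it and repeating produces the ranking.

Define
$$F_a(i)=A_{ai}-\tfrac\kappa2\|x_i-x_a\|^2 .$$
The decoder can estimate this within $O(\tau)(r_a^2+\Delta_{ai}^2)$. It starts from any $a\in I$. It then replaces $a$, $n$ times, by an index $i\in I$ that maximizes the estimate of $F_a(i)$.

Consider one such step, and let $j$ be a true nearest neighbor in $I$. We claim that
$$r_i\le\max\{c\,r_j,\ r_a/2\}.$$
Suppose that $r_i>cr_j$. Put $v=x_j-x_i$, $o=(x_i+x_j)/2$ and $L=\max\{r_a,r_i\}$. All distances among $x_a,x_i,x_j$ are at most $2L$, and
$$F_a(j)-F_a(i)=\langle u_j-u_i,\,y-o\rangle+\langle w_{ji},\,o-x_a\rangle .$$
The last term is $O(\tau L^2)$ by (6). By (5) and (6), the first term is at least
$$\lambda_c\big(\langle u_j-u_i,v\rangle-\kappa_c\|u_j-u_i\|\|v\|\big)\ge\tfrac14(\kappa-\kappa_c)\|v\|^2 .$$
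Moreover $\|v\|\ge r_i-r_j\ge(1-1/c)r_i$. Since the estimate for $i$ is at least the estimate for $j$, we obtain
$$(\kappa-\kappa_c)(1-1/c)^2\,r_i^2=O(\tau L^2).$$
For small $\tau$ this gives $r_i\le L/2$, hence $r_i\le r_a/2$, as claimed.

So the distance to $y$ strictly decreases until a $c$-approximate nearest neighbor is reached, and every later index is also one. There are at most $n$ indices, so $n$ steps suffice. ∎

### 3.4 Any fixed number of false positives

*Proof of the upper bound in Theorem 3.* Let $r=\sqrt{2-2\beta}$. A *match*, meaning a vector with $\langle x_i,y\rangle\ge\alpha$, is within $r(1-\delta/2)$ of $y$. A false positive is at distance at least $r$. A vector stored to precision $\delta r/5$ can therefore be filtered without error.

Move each point by at most $r/4$ so that all pairwise distances are at least $r/(8n)$. After rescaling, store the ranking sketch of the moved points with $c=2$ and $\eta=1$. This takes $O(nd)$ bits. Every point ranked before a match is within $3r$ of $y$. So if at most $f$ points lie within $3r$ of $y$, the first $f$ indices of the ranking include all matches.

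Call a data point *heavy* if at least $f+1$ data points, itself included, lie within $6r$ of it. Choose a maximal set of heavy points at pairwise distances above $20r$, and call these $g$ points *centers*. Their balls of radius $6r$ are disjoint, so $g(f+1)\le n$. We store the following.

- Each center, to precision $\delta r/5$.
- For each center, the indices of $f$ other points within $6r$ of it. We call these points *skipped*.
- Every remaining point within $30r$ of a center, to precision $\delta r/5$, relative to that center.

The total space is at most
$$gd\log\frac1{\delta r}+\big(n-g(f+1)\big)\,d\log\frac1\delta+O(nd).$$
Since $1/(\delta r)=\sqrt{1-\beta}/(\sqrt2(\alpha-\beta))$, this is within the claimed bound.

If no stored center is within $24r$ of $y$, then no heavy point is within $3r$ of $y$. Hence at most $f$ points are within $3r$ of $y$, and we report the first $f$ indices of the ranking.

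Otherwise every match is within $30r$ of a center, so it is stored or skipped. We filter the stored points without error. We also report the skipped points of any center whose stored position is within $8r$ of $y$. This includes all skipped matches. There is at most one such center, so there are at most $f$ false positives. ∎

## 4 Lower bounds

### 4.1 Preliminaries

Let $\mu$ be the uniform probability measure on $\mathbb S^k$, and let $\mathrm{cap}_\varphi$ be a cap of angular radius $\varphi$.

**Lemma 7** (Lévy's isoperimetric inequality, see [14]). If $A\subseteq\mathbb S^k$ is closed and $\mu(A)\ge\mu(\mathrm{cap}_\varphi)$ with $\varphi>0$, then the set of points within angle $\psi$ of $A$ has measure at least $\mu(\mathrm{cap}_{\varphi+\psi})$.

**Lemma 8.** For $k\ge1$ and $0\le\varphi\le\pi/2$ we have $\mu(\mathrm{cap}_\varphi)\le\sin^k\varphi$.

*Proof.* The substitution $\sin\theta=w\sin\varphi$ gives
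$$\int_0^\varphi\sin^{k-1}\theta\,d\theta=\sin^k\varphi\int_0^1\frac{w^{k-1}\,dw}{\sqrt{1-w^2\sin^2\varphi}}\le\sin^k\varphi\int_0^{\pi/2}\sin^{k-1}\theta\,d\theta .$$
Divide by $\int_0^\pi\sin^{k-1}\theta\,d\theta$. ∎

### 4.2 Space complexity of filters

*Proof of Theorem 2(b).* Fix a small $\tau>0$. Put $b=\beta-\tau$ and $t=(\alpha-b)/(1-|b|)$. As $\tau\to0$ we have $t\to\delta$, so we may assume $t+\tau<1$. For $z_1,\dots,z_n,w\in\mathbb S^{d-2}$ take
$$x_i=\big(\sqrt{|b|},\ \sqrt{1-|b|}\,z_i\big),\qquad y=\big(\operatorname{sgn}(b)\sqrt{|b|},\ \sqrt{1-|b|}\,w\big).$$
Then $\langle z_i,w\rangle\ge t$ implies $\langle x_i,y\rangle\ge\alpha$, and $\langle z_i,w\rangle\le\tau$ implies $\langle x_i,y\rangle\le\beta$.

Fix an encoding $\sigma$ that occurs. Let $A_i$ be the closure of the set of values of $z_i$ among tuples encoded as $\sigma$. Call $i$ *large* if $\mu(A_i)>(t+\tau)^{d-2}$.

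Choose $\psi$ with $\arccos(t+\tau)<\psi<\arccos t$. If $w$ is within angle $\psi$ of $A_i$, then $i$ is a match in some tuple encoded as $\sigma$, so the decoder must report $i$. For large $i$, Lemmas 7 and 8 show that these $w$ have measure at least
$$\mu\big(\mathrm{cap}_{\arcsin(t+\tau)+\psi}\big)=1-o(1),$$
because the radius is a constant exceeding $\pi/2$. Here $o(1)$ refers to $d\to\infty$ and is uniform in $n$, $f$ and $\sigma$.

Now fix one tuple encoded as $\sigma$, and choose $w$ uniformly. Each $i$ has $\langle z_i,w\rangle\le\tau$ with probability $1-o(1)$. So each large $i$ is a false positive with probability $1-o(1)$. There are never more than $f$ false positives, so at most $f+o(1)\,n$ indices are large. Consequently $A_1\times\dots\times A_n$ has measure at most
$$(t+\tau)^{(d-2)(n-f-o(1)n)} .$$
At most $2^\ell$ such products cover $(\mathbb S^{d-2})^n$. Hence
$$\ell\ge(d-2)\big(n-f-o(1)n\big)\log\frac1{t+\tau}.$$
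Taking $\tau$ small and then $d$ large completes the proof. ∎

*Proof of the lower bound in Theorem 3.* The first term of the maximum follows from Theorem 2(b). For the second we use the packing argument of [1].

Let $\Theta=\arccos\beta-\arccos\alpha$. By Lemma 8, a maximal set of unit vectors at pairwise angles at least $\Theta$ has at least $\sin^{-(d-1)}\Theta$ elements. For distinct elements $x,x'$, follow the great circle from $x$ through $x'$ to the point $y$ at angle $\max\{\arccos\beta,\angle(x,x')\}$ from $x$. Then $\langle x,y\rangle\le\beta$ and $\langle x',y\rangle\ge\alpha$.

Form $\lfloor n/(f+1)\rfloor$ groups of $f+1$ indices, and assign one element of the set to all indices in each group. Keep any leftover vectors fixed. Two different assignments need different encodings, since otherwise some query makes an entire group false positives. Therefore
$$\ell\ge\Big\lfloor\frac n{f+1}\Big\rfloor(d-1)\log\frac1{\sin\Theta}.\tag{8}$$
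The bound follows, since
$$\sin\Theta\le\Theta\le\int_\beta^\alpha\frac{du}{\sqrt{1-u}}\le\frac{2(\alpha-\beta)}{\sqrt{1-\beta}}.\qquad∎$$

### 4.3 Space complexity of nearest neighbors

*Proof of Theorem 5(b).* We may assume $\eta<R(c)$. Choose $c'>c$ and an integer $t$ with $(1-2^{-t})R(c')\ge R(c)-\eta$. Write $\kappa=\kappa_{c'}$ and $\lambda=\lambda_{c'}$, and take $\theta\le1/4$ sufficiently small in terms of $c$ and $c'$.

**The instances.** Make the $n$ indices the leaves of $\lceil n/2^t\rceil$ fixed binary trees of depth at most $t$, in which every internal node has two children. The number of internal nodes is
$$N=n-\lceil n/2^t\rceil\ge(1-2^{-t})(n-1).$$
Place the roots at fixed points with pairwise distances at least $2/\theta$, inside a ball of radius $O(n^{1/d}/\theta)$.

Each internal node receives a unit vector $v$. If the node has depth $j$ and position $o$, its *scale* is $h=\theta^j$, and its plus and minus children are placed at $o\pm hv/2$. The leaves are the data points.

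The leaves below a child of this node are within $\theta h$ of that child. The leaves not below the node are at distance at least $h/(2\theta)$ from $o$. All pairwise distances lie between $\theta^t/2$ and $O(n^{1/d}/\theta)$, so a fixed rescaling puts them in $[1,\Phi]$ when $C$ is large.

**One node.** Consider a node with position $o$, scale $h$ and vector $v$. Let $B(v)$ be the closed ball with center $o+h\lambda v$ and radius $h\lambda\kappa$. For $y\in B(v)$, let $r_+$ and $r_-$ be the distances from $y$ to the two children. By (5), $r_-\ge c'r_+$, and so $r_-\ge h/2$. For small $\theta$ this gives
$$r_--\theta h>c\,(r_++\theta h).$$
Hence no leaf below the minus child is a valid answer.

Since $\|y-o\|\le2\lambda h$, the nearest leaf is within $(2\lambda+1)h$ of $y$. The leaves not below the node are at distance at least $h/(2\theta)-2\lambda h$, so for small $\theta$ they are invalid too. Thus on $B(v)$ the decoder must answer with a leaf below the plus child. Symmetrically, on $B(-v)$ it must answer below the minus child.

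Suppose two instances have the same encoding and the same position $o$ for this node, with vectors $v$ and $v'$. Then $B(v)$ and $B(-v')$ are disjoint, that is,
$$\|v+v'\|>2\kappa .$$

Let $A$ be the closure of a set of unit vectors in which all pairs satisfy this inequality. Then $A$ and $-A$ are at angular distance at least $2\arcsin\kappa$. If $\mu(A)>\mu(\mathrm{cap}_{\pi/2-\arcsin\kappa})$, Lemma 7 would give them disjoint neighborhoods, each of measure above $1/2$. By Lemma 8, therefore,
$$\mu(A)\le p:=(1-\kappa^2)^{(d-1)/2}=2^{-(d-1)R(c')} .$$

**All nodes.** Fix the vectors one at a time, with ancestors before descendants. At each stage let $S$ be the set of encodings of instances consistent with the choices so far. The position of the next node is already determined. So for each $\sigma\in S$, the vectors at this node that are consistent with $\sigma$ lie in a closed set of measure at most $p$.

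By averaging, some vector is consistent with at most $p|S|$ encodings, and we choose it. After $N$ steps one encoding remains, so $1\le p^N2^\ell$. This gives
$$\ell\ge N(d-1)R(c')\ge(R(c)-\eta)(n-1)(d-1).\qquad∎$$

## 5 Conclusion

For fixed thresholds and $\log n=o(d)$, the dependence on $1-\beta$ in (1), beyond the relative gap, is the price of excluding the last few false positives. With a slowly growing number allowed, the deterministic rate is exactly $\log(1/\delta)$. Error-free nearest neighbor sketches have rate $\log\frac{c^2+1}{c^2-1}$ when $\Phi\to\infty$ and $\log n+\log\log\Phi=o(d)$, and a full ranking costs no more to leading order.

Three questions remain open. Theorem 3 leaves an additive constant for each fixed $f$. Our filters assume that the query is known exactly, and we do not know the rate when it is compressed as well. Finally, our encoders search exponentially large nets and codebooks, and it would be useful to attain the same rates in polynomial time.
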